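# COVERING POINTS WITH FIXED SIZE HYPERSQUARES IN HIGH DIMENSION: FAST ALGORITHMS AND MATCHING LOWER BOUNDS UNDER GAP-ETH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the $CS_d$ problem, covering $n$ points in $d$-space with the fewest orthogonal hypersquares of a given size, when $d$ is part of the input. Gonzalez obtained the approximation bound $2^{d-1}$ in nearly linear time, and $(1+1/l)^{d-1}$ in time $n^{O(dl^{d-1})}$. We determine the cost of a wide range of approximation bounds, up to a constant factor in the exponent. Let $h=\min\{d,\lceil\log n\rceil\}$ and $4\log d\le r\le h/C$, where $C$ is a constant. We give a randomized algorithm with approximation bound $2^r$ and time complexity $(h/r)^{O(d)}n\log n$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), and for $h$ and $r$ that vary regularly with $d$, time $(h/r)^{\Omega(d)}$ is necessary. In particular, for $d\ge Cl\log 2l$ the bound $(1+1/l)^d$ takes time $d\,n^{O(l)}$, and a bound polynomial in $d$ takes time $d^{O(d)}n\log n$. Under Gap-ETH neither exponent can be improved by more than a constant factor. A deterministic $d^{O(1)}n^{O(l)}$ time algorithm handles the piercing of arbitrary hyperrectangles, with approximation bound $O(2^{d/l}d^2\log\log n)$.

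**KEYWORDS:** high dimension, covering by hypersquares, piercing, randomized approximation algorithms, Gap-ETH.

## I. INTRODUCTION.

An instance of $CS_d$ is a set $P$ of $n$ points in $d$-space and a size $D$. A *cover* is a set of closed orthogonal hypersquares of side $D$ whose union contains $P$. We write $F_{opt}$ for the least cardinality of a cover. Equivalently, one centers a hypersquare at each point and asks for the fewest points that *pierce* all these hypersquares. An algorithm has *approximation bound* $\rho$ if its cover has at most $\rho F_{opt}$ members. Our randomized algorithms always return a cover, and their size and time bounds hold in expectation. Logarithms are to base two, $d\ge2$, $n\ge4$, and a *box* is a closed orthogonal hyperrectangle. The constants hidden in our results do not depend on $d$.

Hochbaum and Maass [HM] gave an approximation scheme for each fixed $d$. Gonzalez [G] improved it to the bound $(1+1/l)^{d-1}$ in time $n^{O(dl^{d-1})}$. Since such schemes are too slow to use, he also gave an $O(dn+n\log n)$ time algorithm with bound $2^{d-1}$. These two results are far apart. Already for $l=2$, the exponent of $n$ in the scheme is exponential in $d$. We ask how much of the factor $2^{d-1}$ can be removed in a given amount of time.

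The closest later work concerns piercing arbitrary boxes in fixed dimension. Agarwal, Har-Peled, Raychaudhury and Sintos [AHRS] obtain the bound $O(d^2\log\log F_{opt})$ in time about $n^{d/2}$, and $O(2^{4d}\log\log F_{opt})$ in time about $n^{1+\log d}$. Their sampling method, combined with shifting, gives a bound polynomial in $d$ for $CS_d$ in nearly linear time for fixed $d$. However, it runs the $n^{d/2}$ algorithm on samples whose size can be exponential in $d$, so its time bound contains a factor $2^{\Omega(d^2)}$. Bhore and Chan [BC] pierce boxes in time $n^{1+\delta}$, with a factor $d^{O(d)}$ in the approximation bound. We know of no earlier algorithm for $CS_d$ with bound $(2-\varepsilon)^d$ and time polynomial in both $n$ and $d$.

On the negative side, covering with four hypersquares is W[1]-hard with respect to $d$ [CGKMR]. In fixed dimension, shifting is optimal under Gap-ETH for several related problems as the approximation bound tends to one [CKO]. Neither result concerns bounds that grow with $d$.

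Our main result is the trade-off stated in the abstract (theorem 1, corollary 1 and theorem 3). Table I lists three of its cases. Thus every bound $(1+\varepsilon)^d$ can be achieved in time polynomial in $n$ and $d$, with the scheme of [G] handling the finitely many small dimensions. Under Gap-ETH no bound $2^{o(d)}$ can be so achieved. Under the same hypothesis, a bound polynomial in $d$ cannot be achieved even in time $2^{O(d)}n^{O(1)}$.

**Table I.** Algorithms for $CS_d$. Rows three and four assume $d\ge Cl\log 2l$. Their lower bounds are for large fixed $l$.

| source | approximation bound | time complexity | lower bound under Gap-ETH |
|---|---|---|---|
| [G] | $2^{d-1}$ | $O(dn+n\log n)$ | |
| [G] | $(1+1/l)^{d-1}$ | $n^{O(dl^{d-1})}$ | |
| this paper | $(1+1/l)^d$ | $d\,n^{O(l)}$ | $n^{\Omega(l)}$ |
| this paper | $(1+1/l)^d$ | $(2l)^{O(d)}n\log n$ | $l^{\Omega(d)}$ |
| this paper | $O(d^2\log d)$ | $d^{O(d)}n\log n$ | $d^{\Omega(d)}$ |

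Section II contains the algorithms, section III the lower bound, and section IV the cases that remain open.

## II. APPROXIMATION ALGORITHMS.

In this section $D=1$ and we use the piercing formulation. Arithmetic operations, including the floor function, take unit time. Suppose that each box $B$ has a positive weight $w(B)$. For a point $z$, let $w(z)$ be the total weight of the boxes containing $z$. Let $W$ be the weight of all boxes, and let $\omega=\max_z w(z)$. Clearly $\omega\ge W/F_{opt}$.

In subsection (A) we find a point whose weight is close to $\omega$. In (B) we use such points to construct a cover. In (C) we treat arbitrary boxes.

### (A) A RANDOM WALK ON CORNERS.

Suppose that we could sample $t$ hypersquares that contain a point of weight $\omega$. Their intersection would usually have a corner of weight $2^{-O(d/t)}\omega$. (Corners of intersections of a few boxes are also the candidate points in [AHRS].) Guessing all $t$ hypersquares blindly takes about $(W/\omega)^t$ trials. We do much better by letting the corners of the current intersection propose the next hypersquare. The $j$th guess then costs a factor of only $2^{O(d/j)}$, and these factors multiply to $t^{O(d)}$.

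A *random corner* of a box $Q$ is obtained by choosing, independently on each axis, one of the two endpoints of the projection of $Q$ with equal probability. Let $e(Q,B)$ be the number of axes on which the projection of $B$ does not contain the projection of $Q$.

**Lemma 1:**

(a) If all sides of $Q$ have length at most one and the unit hypersquare $B$ meets $Q$, then $B$ contains a random corner of $Q$ with probability at least $2^{-e(Q,B)}$.

(b) Let $B_1,\dots,B_{j+1}$ be drawn independently from one distribution on hypersquares that all contain a common point. The expectation of $e(B_1\cap\dots\cap B_j,\,B_{j+1})$ is at most $2d/(j+1)$.

**Proof:** A closed unit interval that meets an interval of length at most one contains an endpoint of it. This gives (a). In (b), an axis is counted only if $B_{j+1}$ has the strictly largest left endpoint or the strictly smallest right endpoint among the $j+1$ hypersquares. By symmetry, each of these events has probability at most $1/(j+1)$. □

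The following procedure has integer parameters $1\le a\le t$. Hypersquares are always drawn with probability proportional to their weight.

```
Algorithm WALK( a, t )
  Q ← the whole space;
  for j = 1 to t do
    if j ≤ a then draw B_j from all the hypersquares
    else choose a random corner z of Q, and
         draw B_j from the hypersquares that contain z;
    Q ← Q ∩ B_j;
    if Q is empty then return an arbitrary point;
  endfor
  return a corner of Q whose weight is at least the
         expected weight of a random corner;
end of algorithm WALK
```

The last step fixes one coordinate at a time, by the method of conditional expectations. For $n$ hypersquares each conditional expectation takes $O(dn)$ time, so WALK takes $O(d(t+d)n)$ time.

**Lemma 2:** With probability at least $\frac14(\omega/W)^a(a/t)^{6d}$, algorithm WALK returns a point of weight at least $2^{-4d/t}\omega$.

**Proof:** Fix a point of weight $\omega$. Let $\nu$ be the distribution $\nu(B)=w(B)/\omega$ on the hypersquares containing it. For a sequence $\sigma=(B_1,\dots,B_t)$ of these hypersquares, put $Q_j=B_1\cap\dots\cap B_j$ and
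$$U(\sigma)=\sum_{j=a}^{t-1}e(Q_j,B_{j+1}),\qquad V(\sigma)=\mathbb E_{B\sim\nu}\,e(Q_t,B).$$
When $\sigma$ is drawn from $\nu^t$, lemma 1(b) gives $\mathbb EU\le2d\ln(t/a)$ and $\mathbb EV\le2d/t$. Call $\sigma$ *good* if $U\le8d\ln(t/a)$ and $V\le4d/t$. By Markov's inequality, the good sequences have $\nu^t$-measure at least $1/4$.

Suppose that WALK draws a good sequence. By lemma 1(a) and Jensen's inequality, a random corner of $Q_t$ has expected weight at least
$$\omega\,\mathbb E_{B\sim\nu}2^{-e(Q_t,B)}\ge\omega2^{-V}\ge\omega2^{-4d/t}.$$

It remains to bound the probability that WALK draws a given good $\sigma$. For $j\le a$, it draws $B_j$ with probability $(\omega/W)\nu(B_j)$. Now let $j\ge a$, and suppose that it has drawn $B_1,\dots,B_j$. The next corner $z$ lies in $B_{j+1}$ with probability at least $2^{-e(Q_j,B_{j+1})}$. If it does, then $B_{j+1}$ is drawn with probability $w(B_{j+1})/w(z)$. This is at least $\nu(B_{j+1})$, because $\omega$ is the maximum weight of a point. Hence $\sigma$ is drawn with probability at least
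$$(\omega/W)^a\,2^{-U(\sigma)}\,\nu^t(\sigma)\ge(\omega/W)^a(a/t)^{6d}\,\nu^t(\sigma),$$
where we used $8\ln2<6$. Summing over the good sequences proves the lemma. □

### (B) FROM HEAVY POINTS TO A COVER.

We combine lemma 2 with three standard tools: shifting [HM], iterative reweighting (see [BG]), and $\varepsilon$-nets. The reweighting procedure applies to any family of at most $n$ boxes.

```
Algorithm REWEIGHT
  give every box weight 1;  X ← the empty multiset;
  while W > 1/n do
    select a point z and add it to X;
    halve the weight of every box that contains z;
  endwhile
  return X;
end of algorithm REWEIGHT
```

**Lemma 3:** When REWEIGHT stops, every box contains at least $\log n$ points of $X$. For any $\kappa\ge1$, at most $4\kappa\ln n+1$ iterations select a point with $w(z)\ge W/\kappa$.

**Proof:** At the end every weight is at most $1/n$, which gives the first claim. The total weight starts at no more than $n$ and never increases. Each iteration of the stated kind multiplies it by at most $1-1/(2\kappa)\le e^{-1/(2\kappa)}$. □

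Boxes have VC-dimension $2d$, so the theorem of Haussler and Welzl [HW] says the following. With probability at least $1/2$, a random sample of $O((d/\varepsilon)\log(d/\varepsilon))$ points of $X$ pierces every box that contains at least $\varepsilon|X|$ points of $X$.

A *cell* is an integer translate of $[0,1)^d$. Let $h=\min\{d,\lceil\log n\rceil\}$. Given an integer $r$ with $1\le r\le h$, put
$$\lambda=2h/r,\qquad L=\lceil3d/r\rceil,\qquad a=\lfloor d/h\rfloor,\qquad t=\lceil8d/r\rceil.$$

```
Algorithm COVER( P, r )
  group the cells into windows of L × ... × L cells, with an
    independent uniform offset in {0, ..., L-1} on each axis;
  for each window that contains points of P do
    consider only the hypersquares centered at these points;
    K ← the number of nonempty cells in the window;
    X ← REWEIGHT, where each z is the heaviest among the centers
        of the K cells and the points returned by
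        ⌈4 K^a (t/a)^(6d)⌉ independent runs of WALK(a, t);
    ε ← (log n)/|X|;
    draw samples from X of the size given by [HW] until one
        pierces all these hypersquares, and output it;
  endfor
end of algorithm COVER
```

**Theorem 1:** For every integer $1\le r\le h$, algorithm COVER has approximation bound $O(2^rd^2\log\lambda)$ and time complexity $\lambda^{O(d)}n\log n$, where $\lambda=2h/r$.

**Proof:** We first bound the parameters. Since $t\le9d/r$ and $a\ge d/(2h)$, we have $t/a\le9\lambda$. If $h<d$, then $K\le n\le2^h$, so $K^a\le2^d$. If $h=d$, then $a=1$ and $K\le L^d\le(2\lambda)^d$. In both cases
$$K\le K^a\le(2\lambda)^d.\tag{1}$$

Consider a window with $n'$ points, and let $F'$ be the size of an optimal cover for them. The centers of the $K$ cells pierce all its hypersquares, so every selected point has weight at least $W/K$. By lemma 3, we always have $|X|=O(K\log n)$ and $1/\varepsilon=O(K)$. By (1), each iteration takes $\lambda^{O(d)}n'$ time, and so does the test of a sample. At most two samples are needed in expectation. The points can be sorted into cells and windows in $O(dn\log n)$ time. The time bound follows.

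Since $\omega/W\ge1/K$, lemma 2 shows that each iteration, whatever happened before it, has probability at least $1-1/e$ of selecting a point of weight at least
$$2^{-4d/t}\omega\ge W/(2^{r/2}F').$$
By lemma 3, $\mathbb E|X|=O(2^{r/2}F'\log n)$, and so $\mathbb E[1/\varepsilon]=O(2^{r/2}F')$. By (1), we always have $\log(d/\varepsilon)=O(d\log\lambda)$. The expected number of points output for the window is therefore $O(2^{r/2}F'd^2\log\lambda)$.

Finally, consider a hypersquare in an optimal cover of $P$. On each axis it meets two consecutive layers of cells, which a window boundary separates with probability $1/L$. In expectation it meets $(1+1/L)^d\le e^{r/3}\le2^{r/2}$ windows. Hence the expected sum of $F'$ over all windows is at most $2^{r/2}F_{opt}$. □

**Corollary 1:** For a sufficiently large constant $C$, the $CS_d$ problem has randomized algorithms with the following guarantees.

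(a) Bound $2^r$ in time $(h/r)^{O(d)}n\log n$, if $4\log d\le r\le h/C$.

(b) Bound $O(d^2\log d)$ in time $d^{O(d)}n\log n$.

(c) Bound $(1+1/l)^d$ in time $\min\{d\,n^{O(l)},\,(2l)^{O(d)}n\log n\}$, for every integer $l\ge1$ with $d\ge Cl\log2l$.

(d) For each fixed $\delta>0$, bound $(2-\varepsilon)^d$ in time $O(dn^{1+\delta})$, for some $\varepsilon>0$ and all large $d$.

**Proof:** For (a), apply theorem 1 with parameter $\lfloor r/5\rfloor$. The bound is $O(2^{r/5}d^3)=O(2^{19r/20})$. This is at most $2^r$, because the assumptions force $d$ and $r$ to be large. For (b), use parameter 1.

For (c), note that $(1+1/l)^d\ge2^{d/l}$. If $n\le2^{d/l}$, use one hypersquare per point. Otherwise apply theorem 1 with $r=\lfloor d/(2l)\rfloor$. The bound is $O(d^32^{d/(2l)})$, which is at most $2^{d/l}$ by the assumption on $d$. Moreover, $\lambda\le8hl/d\le8l$, and $\lambda^d\le2^{\lambda d}\le2^{8hl}=n^{O(l)}$.

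For (d), we may similarly assume that $n>2^{d/2}$. Let $d'=\lfloor\theta d\rfloor$ for a small constant $\theta>0$. As in [G], partition $P$ by the integer parts of the last $d-d'$ coordinates. Each class is an instance in dimension $d'$, and the optima of the classes sum to at most $2^{d-d'}F_{opt}$. Apply (c) with $l=2$ to each class. The resulting bound is $(3/4)^{d'}2^d$, and the time is $d\,n^{1+O(\theta)}\log n$. □

### (C) ARBITRARY HYPERRECTANGLES.

Lemma 1(a) fails for boxes of different shapes. We replace the walk by a fixed set of candidate points. The decomposition in the next lemma is that of Bhore and Chan [BC]. We charge its levels over all the axes together, which gives a loss of $8^d$ rather than $d^{O(d)}$.

**Lemma 4:** Given at most $N$ boxes, where $N\ge2^d$, one can construct in time $N^{O(1)}$ a set $Z$ of points with the following property. For every point $z$, the boxes containing $z$ can be pierced by at most $8^d$ points of $Z$.

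**Proof:** Let $b=\lceil N^{1/d}\rceil$. We build a tree whose nodes are pairs $(\mathcal F,i)$, where $\mathcal F$ is a nonempty family and $1\le i\le d+1$. The root has all the boxes and $i=1$.

At a node with $i\le d$, sort the left endpoints on axis $i$, and let $H_i$ consist of every $\lceil|\mathcal F|/b\rceil$-th of them. Thus $|H_i|\le b$. The boxes whose projections meet $H_i$ form a child with index $i+1$. Every other projection lies in one of the open intervals into which $H_i$ cuts the axis. The boxes in each such interval form a child with index $i$, which has fewer than $|\mathcal F|/b$ members. Since $b^d\ge N$, the tree has depth at most $2d$.

The leaves have index $d+1$, and there are at most $N$ of them. For each leaf, add to $Z$ the grid $H_1\times\dots\times H_d$, where $H_i$ is taken from the node at which the path to that leaf passes from index $i$ to $i+1$. Each grid has at most $b^d\le N^2$ points.

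At each node, the boxes containing $z$ go to at most two children. They therefore reach at most $4^d$ leaves. Within a leaf, the $i$th projection of such a box contains both $z_i$ and a member of $H_i$. It thus contains the nearest member of $H_i$ on one side of $z_i$. Hence $2^d$ grid points suffice for each leaf. □

The next lemma is the weak net construction of [AHRS], which builds on work of Aronov, Ezra and Sharir. We include a proof because we need time polynomial in $d$.

**Lemma 5:** Suppose that each of $n$ boxes contains at least $u=\lceil\log n\rceil$ points of a multiset $X$, where $|X|=ku=n^{O(1)}$. Then $O(kd^2\log\log n)$ points piercing the boxes can be found in time polynomial in $n$ and $d$.

**Proof:** Rank the points of $X$ on each axis, breaking ties arbitrarily. A box determines an interval of ranks on each axis. Its *frame* is the product of the smallest dyadic intervals containing these intervals. Each interval of ranks contains the last element of the left half of its dyadic interval, or the only element if that interval has length one. So one point pierces all boxes with a given frame.

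Let $\Lambda=\lceil\log|X|\rceil+1$ and $v=u\Lambda^d$. A point of $X$ lies in at most $\Lambda^d$ frames, so the numbers of points in the frames sum to at most $kv$. At most $k$ frames contain more than $v$ points. Use one piercing point for each of these.

The boxes whose frame is a given one with $y\le v$ points cut out at most $y^{2d}$ different subsets of $X$, since each subset is determined by its extreme ranks. This leaves at most $kv^{2d}$ subsets to be hit. Each has at least $|X|/k$ members, so some point of $X$ always hits a fraction $1/k$ of those that remain. After $\lceil2dk\ln v\rceil$ greedy choices at most $k$ remain, and we hit them individually. Finally, $\ln v=O(d\log\log n)$. □

**Theorem 2:** For every integer $l\ge1$, there is a deterministic algorithm for piercing $n$ arbitrary boxes with approximation bound $O(2^{d/l}d^2\log\log n)$ and time complexity $d^{O(1)}n^{O(l)}$.

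**Proof:** If $n\le2^{d/l}$, use one point per box. Otherwise let $t=3l$. Apply lemma 4, with $N=n^t$, to the nonempty intersections of the ordered $t$-tuples of boxes, with repetitions allowed.

Take any weights on the original boxes, and give each tuple the product of the weights of its members. The intersections containing a point $z$ then have total weight $w(z)^t$. By lemma 4, applied at a point of weight $\omega$, some $z\in Z$ satisfies $w(z)^t\ge8^{-d}\omega^t$. That is, $w(z)\ge2^{-d/l}\omega$.

Run REWEIGHT, always selecting the heaviest point of $Z$. By lemma 3, $|X|=O(2^{d/l}F_{opt}\log n)$, which is $O(n^2\log n)$. Now apply lemma 5. □

## III. A MATCHING LOWER BOUND.

We use the randomized Gap Exponential Time Hypothesis of Dinur [D] and Manurangsi and Raghavendra [MR]. We state it with bounded occurrences. This form follows from the usual one by the standard linear size reductions [PY].

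**Gap-ETH:** There are constants $\delta,\gamma\in(0,1)$ and an integer $\Delta$ for which the following holds. Consider CNF formulas on $N$ variables, with three distinct variables in each clause and between 1 and $\Delta$ occurrences of each variable. No randomized $O(2^{\delta N})$ time algorithm distinguishes, with error at most $1/3$, the satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

We call formulas of the second kind *far from satisfiable*. In this section constants may depend on $\delta,\gamma,\Delta$.

The points in our reduction represent randomly repeated local tests, as in [FGLSS], [BS] and [C+]. Following Feige and Kilian [FK], we use a zero knowledge encoding to ensure that *all* points can be covered cheaply. To pass from $2^{\Omega(d)}$ to $(h/r)^{\Omega(d)}$, we must also store many bits in each coordinate. The difficulty is that a point can only compare a coordinate of a hypersquare with one threshold. Lemma 8 overcomes this: suitable weights on the threshold comparisons simulate an arbitrary test.

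Let $C$ be a sufficiently large integer constant. A pair of integer functions $h(d),r(d)$ is *admissible* if both are computable in time polynomial in $d$ and, for all large $d$,

* $\log d\le r$ and $Cr\le h\le d$, and
* $h/r$ at most doubles when $d$ increases by one.

Fix such a pair and a formula on $N$ variables, with $N$ large. Put $\beta=\lfloor\frac1{11}\log(h/r)\rfloor$. Within the range where the two conditions hold, choose the least $d$ with $d\beta\ge16\Delta N$. The second condition gives
$$16\Delta N\le d\beta\le64\Delta N.\tag{2}$$
Define
$$b=2^\beta,\qquad D=b-1,\qquad m=\lceil120\,rb^8/\gamma\rceil.$$
Since $b^{11}\le h/r$, we have $m=O(h/b^3)$. Increasing $C$ makes $\beta$ as large a constant as we wish. In particular, we may assume that
$$9\beta m\le h\le d\le\delta N/2.\tag{3}$$

### (A) TESTS WITH KNOWN DISTRIBUTIONS.

We first mask the assignment by secret sharing, in the manner of [DFKNS]. Arithmetic on bits is modulo two. Replace each variable $x$ by two *shares* $x_0,x_1$, which represent $x=x_0+x_1$.

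A clause on variables $x,x',x''$ is violated exactly when
$$\big((x_0+\alpha)+x_1\big)\big((x'_0+\alpha')+x'_1\big)\big((x''_0+\alpha'')+x''_1\big)=1,$$
for suitable constants $\alpha,\alpha',\alpha''$. Expand the left side as $M_1+\dots+M_8$, where each product $M_i$ involves one share of each of the three variables. For this clause, introduce new bits $u_1,\dots,u_8,v_1,\dots,v_8$ and ten *tests*:
$$u_i+v_i=M_i\quad(1\le i\le8),\qquad\sum_iu_i=0,\qquad\sum_iv_i=0.$$

Altogether there are at most $8\Delta N$ bits and $M\ge N$ tests. Each test involves at most eight bits, and each bit occurs in $O(1)$ tests. If the ten tests of a clause pass, then the clause is satisfied. So if the formula is far from satisfiable, every assignment of the bits fails at least $\gamma M/10$ tests.

If the formula is satisfiable, fix a satisfying assignment. We define a random *honest assignment* from independent *seeds*. The seed of a variable is a uniform bit $x_0$. The seed of a clause is a uniform vector $(u_1,\dots,u_8)$ with sum zero. Set $x_1=x+x_0$ and $v_i=u_i+M_i$.

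**Lemma 6:** In an honest assignment every bit is uniform. The bits of each test are uniformly distributed over the assignments that pass that test.

**Proof:** The shares and the $u_i$ are uniform, and $v_i$ is masked by $u_i$. In a test $u_i+v_i=M_i$, the three shares and $u_i$ come from different seeds. They are therefore independent, and the test determines $v_i$ from them. The claim for $\sum u_i=0$ holds by definition. For any honest values of the shares we have $\sum M_i=0$, so $(v_1,\dots,v_8)$ is also uniform among the vectors with sum zero. □

### (B) STORING MANY BITS IN ONE COORDINATE.

Two distinct bits are *linked* if they occur in a common test or depend on a common seed. Here $v_i$ is regarded as depending on the seeds of its clause and of that clause's three variables. Each bit has $O(1)$ links.

**Lemma 7:** In polynomial time, the bits can be placed in $d$ groups of size at most $\beta$ so that there is no link inside a group and at most one link between any two groups.

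**Proof:** Place the bits one at a time. Maintain a graph on all the bits, whose edges are the links and the pairs already placed in a common group. Put the next bit in a group that is not full and has no member within distance three of it. By (2), at most $d/2$ groups are full. The distance condition excludes $O(\beta^3)=O(\log^3d)$ groups. So a group is always available.

Clearly no link lies inside a group. Suppose that $ef$ and $e'f'$ are different links, with $e,e'$ in one group and $f,f'$ in another. If $e=e'$, then $f$ and $f'$ were at distance at most two from the start, which is impossible. The case $f=f'$ is symmetric. Otherwise, say that $e$ was the last of the four bits to be placed. At that time $e,f,f',e'$ was a path of length three, a contradiction. □

Fill the groups to size $\beta$ with dummy bits, each a uniform seed of its own. Reading each group as a binary number identifies the assignments with the vectors $z\in\Omega=\{0,\dots,D\}^d$.

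For a test $T$, let $S_T$ be the set of coordinates that hold its bits. Let $A_T\subseteq\{0,\dots,D\}^{S_T}$ be the set of vectors that pass $T$. The bits of $T$ are pairwise linked, so by lemma 7 there are no other links among the bits held in $S_T$. Hence the other bits held there are independent of each other and of the bits of $T$. By lemma 6, *the restriction of an honest $z$ to $S_T$ is uniform on $A_T$.*

Tests $T,T'$ *clash* if $S_T$ and $S_{T'}$ intersect or hold a pair of linked bits. Tests that pairwise do not clash use disjoint sets of seeds. So *the restrictions of an honest $z$ to their coordinate sets are mutually independent.*

Each test clashes with $O(\beta^2)$ tests, and $\beta^2m=O(d/b)=O(M/b)$. For large $C$, therefore,
$$\text{at most }\gamma M/20\text{ tests clash with a member of any given set of }m\text{ tests.}\tag{4}$$

### (C) FROM TESTS TO POINTS.

Our points lie in $\{0,\dots,2D\}^d$, and the hypersquares have side $D$. We say that $z$ *covers* $p$ if $z_i\le p_i\le z_i+D$ for all $i$. Only lower corners $z\in\Omega$ need be considered. Indeed, rounding the coordinates of a lower corner up, and then moving them into $[0,D]$, uncovers none of our points.

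**Lemma 8:** For every $f:\{0,\dots,D\}^q\to[-1,1]$ there is a function $g:\{0,\dots,2D\}^q\to[-1,1]$ such that, for all $z\in\{0,\dots,D\}^q$,
$$f(z)=\sum_{p\text{ covered by }z}g(p).$$

**Proof:** For $q=1$ put
$$g(D)=\frac{f(0)+f(D)}2,\qquad g(D+i)=-g(i-1)=\frac{f(i)-f(i-1)}2\quad(1\le i\le D).$$
For $z=0$ the sum telescopes to $f(0)$. Moving $z$ from $i-1$ to $i$ changes the sum by $g(D+i)-g(i-1)=f(i)-f(i-1)$. This proves the identity. The map $f\mapsto g$ is linear and does not increase the maximum absolute value. For general $q$, apply it along each axis in turn. □

For a test $T$, let $q=|S_T|\le8$. Apply lemma 8 to the function that is $0$ on $A_T$ and $-1$ elsewhere, and put $Y_T(p)=b^{-q}(1+g(p))\ge0$. Each $z$ covers $b^q$ points, so
$$\sum_{p\text{ covered by }z}Y_T(p)=\begin{cases}1&\text{if }z\text{ passes }T,\\1-b^{-q}&\text{otherwise.}\end{cases}\tag{5}$$

Let $\pi_T(p)$ be the fraction of the vectors in $A_T$ that cover $p$, and put $\mu_T(p)=\pi_T(p)Y_T(p)$. Averaging (5) over $A_T$ shows that $\mu_T$ is a probability distribution. On its support, $\pi_T\ge b^{-8}$. These tables can be computed in time $b^{O(1)}$ without knowing a satisfying assignment.

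```
Algorithm SAMPLE
  p ← (D, ..., D);  π ← 1;
  for k = 1 to m do
    choose T uniformly among the tests that clash with
      no test chosen earlier;
    draw y from μ_T and write it in the coordinates S_T of p;
    π ← π · π_T(y);
  endfor
  return (p, π);
end of algorithm SAMPLE
```

**Lemma 9:**

(a) If the formula is satisfiable, then for every possible output $(p,\pi)$, an honest $z$ covers $p$ with probability exactly $\pi$.

(b) If the formula is far from satisfiable, then every $z\in\Omega$ satisfies
$$\mathbb E\big[\mathbf 1(z\text{ covers }p)/\pi\big]\le2^{-6r}.$$

**Proof:** A coordinate of $p$ equal to $D$ imposes no condition on $z\in\Omega$. Part (a) now follows from the uniformity and independence established in (B).

For (b), first condition on the chosen tests. The factors $\pi_T$ cancel, so the conditional expectation is at most the product of the sums (5). This product is at most $(1-b^{-8})^\phi$, where $\phi$ is the number of chosen tests that $z$ fails. The vector $z$ fails at least $\gamma M/10$ tests. By (4), whatever the earlier choices were, it fails the next chosen test with probability at least $\gamma/20$. The expectation is therefore at most
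$$\big(1-\gamma/(20b^8)\big)^m\le2^{-6r}.\qquad\square$$

An output has *level* $j$ if $2^{-j-1}<\pi\le2^{-j}$. The levels range from $0$ to $8\beta m$, so by (3) there are at most $d$ of them. For each level $j$, run SAMPLE $2^{j+6r}$ times independently, and let $P_j$ consist of the points of the outputs that have level $j$. Since $6r\le m$,
$$|P_j|\le2^{9\beta m}\le2^h.$$

**Lemma 10:** If the formula is satisfiable, then $F_{opt}(P_j)\le2^{j+1}d$ for every $j$. If it is far from satisfiable, then with probability $1-o(1)$ some $j$ has $F_{opt}(P_j)>2^r\cdot2^{j+1}d$.

**Proof:** In the first case, take $2^{j+1}d$ independent honest vectors. By lemma 9(a), the expected number of uncovered points of $P_j$ is at most $2^he^{-d}<1$. So some choice covers them all.

In the second case, fix a level $j$ that has probability at least $1/d$. We count the retained outputs with multiplicity. Their expected number is at least $2^{j+6r}/d\ge d^5$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $2^{j+6r}/(2d)$ of them.

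Fix $z\in\Omega$. By lemma 9(b), one output has level $j$ and is covered by $z$ with probability at most $2^{-j-6r}$. Hence $z$ covers $k$ or more retained outputs with probability at most $1/k!\le2^{1-k}$. Take $k=2d\beta$ and sum over the $2^{d\beta}$ vectors in $\Omega$. With probability $1-o(1)$, no hypersquare covers more than $2d\beta\le2d^2$ retained outputs.

When both events occur,
$$F_{opt}(P_j)\ge\frac{2^{j+6r}}{4d^3}>2^r\cdot2^{j+1}d,$$
because $2^{5r}\ge d^5>8d^4$. □

**Theorem 3:** Assume Gap-ETH. There are constants $C,c>0$ such that the following holds for every admissible pair $h,r$. No randomized algorithm, for all large $d$ and all instances of $CS_d$ with at most $2^h$ points, finds with probability at least $1/2$ a cover of size at most $2^rF_{opt}$ in time $(h/r)^{cd}$.

**Proof:** Suppose that such an algorithm exists. Given a formula, construct the sets $P_j$ and run the algorithm $d$ times on each. Accept if, for every $j$, some run returns a valid cover of size at most $2^{r+j+1}d$. By lemma 10, the error probability is $o(1)$.

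Constructing the sets and checking the covers takes expected time $2^hN^{O(1)}$. By (3), this is at most $2^{\delta N/2}N^{O(1)}$. (A cover with more members than $P_j$ may be replaced by the trivial one.) Since $\log(h/r)\le22\beta$, inequality (2) shows that each run takes time at most $2^{22cd\beta}\le2^{1408c\Delta N}$. This is at most $2^{\delta N/2}$ for small $c$. Stopping the whole procedure after $2^{\delta N}$ steps adds $o(1)$ to the error, and we obtain a contradiction to Gap-ETH. □

The last inequality in lemma 10 has room for any constant factor. By Markov's inequality, theorem 3 therefore also applies when the size and time bounds hold in expectation, as they do in section II.

**Corollary 2:** Assume Gap-ETH. There is a constant $c'>0$ for which the following hold.

(a) For every large fixed $l$, the bound $(1+1/l)^d$ cannot be achieved in time $d^{O(1)}n^{c'l}$. In particular, no bound $2^{o(d)}$ can be achieved in time polynomial in $n$ and $d$.

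(b) For every $k$ and every fixed $l$ that is large in terms of $k$, the bound $(1+1/l)^d$ cannot be achieved in time $l^{c'd}n^k$.

(c) For every fixed $\eta\in(0,1)$, the bound $2^{d^{1-\eta}}$ cannot be achieved in time $d^{o(d)}n^{O(1)}$.

**Proof:** For (a) and (b), take $r=\lceil2d/l\rceil$, so that $(1+1/l)^d\le2^r$. In (a), take $h=Cr$. For large $d$ and $n\le2^h$ we have $n^{c'l}\le2^{3Cc'd}$. In (b), take $h=d$, so that $h/r\ge l/3$ and $n^k\le2^{kd}$. In (c), take $h=d$ and $r=\lceil d^{1-\eta'}\rceil$ for a rational $\eta'\in(0,\eta]$. All these pairs are admissible. If $c'$ is small, the assumed time is in each case at most $(h/r)^{cd}$ for large $d$. □

## IV. DISCUSSION.

Under Gap-ETH, corollary 1(a) and theorem 3 determine the time needed for the approximation bound $2^r$ on $n=2^h\le2^d$ points. For admissible parameters with $r\ge4\log d$, it is
$$\left(\frac{\log n}{r}\right)^{\Theta(d)}.$$
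For larger $n$, the upper bound stays at $(d/r)^{O(d)}$ times $n\log n$. The hard instances have at most $2^d$ points, so on them the factor $d^2\log\log n$ in theorem 2 is $2^{o(d)}$. Hence, under the same hypothesis, the exponent $O(l)$ is also optimal for arbitrary boxes.

Several cases remain open. We have not determined the constants in the exponents. Our algorithms do not give bounds below order $d^2$, and our lower bound does not cover bounds above $2^{h/C}$. In particular, corollary 1(d) improves the base two of [G] in time $O(dn^{1+\delta})$, but we do not know whether this is possible in time $d^{O(1)}n\log n$.

The methods of [G] also apply to covering with hyperdiscs and to packing. Ours do not transfer directly: the walk depends on the corners of a box, and the rounding step is specific to covering. It would be interesting to find the corresponding trade-offs for these two problems.
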